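# Control in Friend-Oriented Hedonic Games with No-Shows

Claude

*Autonomous unpublished manuscript*

## Abstract

In control by adding agents, an external actor invites additional agents so that two given agents share a coalition in some stable partition. We ask what she must do if up to $r$ invited agents may not show up and the partition is formed afterwards. We study friend-oriented preferences under individual rationality and individual stability.

Without no-shows, every solution contains one of three shapes. We prove that a finite list of shapes suffices for every $r$. The proof also shows that digraphs with a feedback vertex set of size at most $r$ are characterized by finitely many forbidden subdivisions. It follows that $2^{O(r^3)}$ fallback plans always suffice, and we show that $2^r$ can be necessary.

For fixed $r$, the control problem is fixed-parameter tractable in the budget, and it is polynomial-time solvable if every candidate has at least $r$ twins. It is W[1]-hard with respect to $r$ even under this assumption. Polynomial-time solvability for fixed $r$ and arbitrary candidates remains open.

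## 1 Introduction

In a hedonic game [11, 3], agents split into coalitions, and each agent cares only about who is in his own coalition. Under friend-oriented preferences [10], he wants as many friends as possible and, subject to that, as few enemies as possible.

Chen, Guttmann, Mustajbašić, and Simola [5] introduced control in these games. One of their problems asks for the fewest additional agents that let two given agents $x$ and $y$ share a coalition in a stable partition. For individual rationality (IR) and individual stability (IS), this happens exactly when both agents can reach a cycle of the friendship graph. The two routes meet in one of three ways, and the algorithm of [5] searches for these three shapes.

The model assumes that every invitation is honored. A department chair who hires postdocs to bring two researchers together knows that some offers will fall through. We therefore ask:

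> *If up to $r$ of the added agents may not show up, is there still a finite list of shapes, and can the chair still find a cheapest solution?*

The chair cannot simply pick $r+1$ disjoint solutions. These may not exist even when her goal is achievable (Example 1), because the surviving cycle is not fixed in advance and directed cycles obey no Menger-type theorem.

**Our contributions.** Unless stated otherwise, the results concern friend-oriented preferences under IR and IS.

- For every $r$, a set of added agents tolerates $r$ no-shows if and only if it realizes one of finitely many shapes, each with $2^{O(r^2)}$ arcs (Theorem 2). This holds for arbitrary candidates.
- The underlying graph theorem (Theorem 1) yields finitely many forbidden subdivisions for having a directed feedback vertex set of size at most $r$ (Corollary 1).
- The chair can prepare $2^{O(r^3)}$ ordinary solutions so that one of them survives any $r$ no-shows, however many agents there are. She may need $2^r$ of them, whereas $(r+1)^2$ suffice under core stability (Theorem 3).
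- For fixed $r$, a cheapest solution can be found in time $2^{O(s)}n^{O(1)}$. Here $s$ is the minimum of the budget and the number of candidates with fewer than $r$ twins (Theorem 4). The problem is W[1]-hard with respect to $r$ even if $s=0$ (Theorem 5).

| | IR, IS | Core stability |
|---|---|---|
| Finite list of shapes | yes [T2] | no [Remark 1] |
| Fallback plans, worst case | between $2^r$ and $2^{O(r^3)}$ [T3] | at most $(r+1)^2$ [T3] |
| Algorithm | $2^{O(s)}\,n^{2^{O(r^2)}}$ [T4] | not studied here |
| Parameter $r$, even if $s=0$ | W[1]-hard [T5] | W[1]-hard [T5] |

*Table 1: Uniting a pair of agents despite $r$ no-shows.*

**Related work.** Igarashi et al. [14] study partitions that stay stable when agents fail. They fix the partition, whereas we choose the agents and let the partition adapt. Chitnis et al. [8] study cheapest networks with several paths between two terminals, where an arc may be bought repeatedly. Our twins play the role of their copies, and our reduction follows their pattern of crossing rows and columns.

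Kosaraju [15] proved that if every three cycles of a digraph share a vertex, then all cycles do. Corollary 1 extends this, with a larger constant, to hitting sets of every size. Reed et al. [20] showed that a large feedback number forces many disjoint cycles, which determines that number only approximately. We know of no earlier exact finite characterization for general $r$.

Our proof adapts three known ideas:

- Lemma 1 uses the anti-isolation argument (see [19]).
- Lemma 2 turns the important-cut branching of Chen et al. [7] into a certificate, much as Baswana et al. [2] do for fault-tolerant reachability.
- Lemma 3 is a variant of the bounds on merging paths in acyclic networks by Langberg et al. [16] and Han [13]. We prove the form we need by a rank argument.

**Outline of the paper.** Section 2 defines the problem. Section 3 proves the graph theorem, and Section 4 applies it to hedonic games. Section 5 lists open questions.

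## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$. Paths, walks, and cycles are directed. A vertex *reaches a cycle* if an infinite walk starts at it. Asymptotic bounds in $r$ are meant for $r\ge1$.

**Preferences and stability.** The *friendship graph* $\mathcal F$ is a loopless digraph on the agents, with an arc $(u,v)$ if $u$ regards $v$ as a friend. All other agents are enemies of $u$. An agent compares coalitions first by the number of his friends (more is better) and then by the number of his enemies (fewer is better).

A partition is *IR* if nobody prefers being alone. It is *IS* if, in addition, nobody prefers to join another coalition whose members all weakly prefer having him. It is *core stable* (CS) if no coalition is strictly preferred by all of its members.

**Our control problem.** The $n$ agents consist of *original* agents $U$ and *additional* agents $W$. Fix $x,y\in U$ and a stability concept. A set $W'\subseteq W$ is a *solution* if the game on $U\cup W'$ has a stable partition in which $x$ and $y$ lie in a common coalition of size at least two. For IR and IS we allow $x=y$, which gives the "not alone" goal of [5].

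The set $W'$ is *$r$-robust* if $W'\setminus Z$ is a solution for every $Z\subseteq W'$ with $|Z|\le r$.

> **Robust Control**
> **Input:** A friendship graph on $U\cup W$, agents $x,y\in U$, and integers $k,r\ge0$.
> **Question:** Is there an $r$-robust set $W'\subseteq W$ with $|W'|\le k$?

**Observation 1** ([5, 10]). *Under IR and IS, $W'$ is a solution if and only if both $x$ and $y$ reach a cycle in $\mathcal F[U\cup W']$. Under CS and for $x\ne y$, it is a solution if and only if $x$ and $y$ reach each other there.*

For IR and IS, the reason is as follows. In an IR coalition of size at least two, everybody has a friend. Conversely, putting all agents who reach a cycle together, and leaving the others alone, gives an IS partition.

**Example 1.** Let $W$ consist of three mutual friends. Agent $x$ regards all three as friends, and $y$ regards $x$ as a friend. Under IR and IS, the solutions are the subsets of $W$ with at least two members. So $W$ is $1$-robust, although no two solutions are disjoint.

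**Shapes.** A vertex set $X$ of a digraph $G$ is *$r$-safe* if, for every $Z\subseteq V(G)$ with $|Z|\le r$, some vertex of $X\setminus Z$ reaches a cycle in $G-Z$. An *$r$-shape* $(Q,X_Q,Y_Q)$ is a digraph $Q$ without isolated vertices, possibly with loops and parallel arcs, together with two $r$-safe sets.

**Important cuts.** We use the following form of the bound on important cuts.

**Proposition 1** (see [9, Chapter 8]). *Let $\rho\ne\sigma$ be vertices of a digraph and let $\ell\ge0$. Call a vertex set an $\ell$-side if it contains $\rho$, avoids $\sigma$, and is left by at most $\ell$ arcs. There is a family of at most $4^\ell$ $\ell$-sides such that every $\ell$-side $R$ in which $\rho$ reaches all vertices within $R$ is contained in a member of the family.*

## 3 Structural Results

This section proves the following theorem.

**Theorem 1.** *There is a computable function $m(r)=2^{O(r^2)}$ with the following property. If $X$ and $Y$ are $r$-safe in a digraph $G$, then $G$ contains a subdivision of an $r$-shape $(Q,X_Q,Y_Q)$ with at most $m(r)$ arcs, where $X_Q\subseteq X$ and $Y_Q\subseteq Y$.*

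We first pass from vertex deletion to arc deletion. Replace each vertex $v$ by an arc $(v_{\rm in},v_{\rm out})$ and each arc $(u,v)$ by $(u_{\rm out},v_{\rm in})$. Add two *roots*: $\rho_1$ with arcs to $v_{\rm in}$ for $v\in X$, and $\rho_2$ with arcs to $v_{\rm in}$ for $v\in Y$.

Call a subgraph *good* if both roots reach a cycle in it after the deletion of any $r$ arcs. The whole digraph is good, since a walk of $G$ that avoids $v$ yields a walk that avoids all arcs entering $v_{\rm in}$ or $v_{\rm out}$. Fix an inclusion-minimal good subgraph $D$. Then:

- every vertex of $D$ is reachable from a root and has an out-arc;
- every vertex of in-degree at least two has out-degree one.

We show that $D$ is nearly acyclic, that its goodness is certified by few systems of disjoint paths, and that these paths rarely merge.

### A small feedback vertex set

**Lemma 1.** *There is a set $T$ of $2^{O(r)}$ vertices that contains both roots and meets every cycle of $D$.*

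*Proof.* Let $\rho$ be a root, and let $Z$ be a set of at most $r+1$ arcs such that $\rho$ reaches no cycle in $D-Z$. Call the set of vertices that $\rho$ reaches in $D-Z$ a *trap* of $\rho$.

Every vertex lies in a trap. Indeed, let $e$ be one of its out-arcs. By minimality, there are a root $\rho$ and a set $Z$ of at most $r$ arcs such that $\rho$ reaches no cycle in $D-Z-e$. It does reach one in $D-Z$, so it reaches the tail of $e$ in $D-Z-e$.

Fix $\rho$. Choose an inclusion-minimal family of traps $R_1,\dots,R_\nu$ of $\rho$ whose union contains all traps of $\rho$, and let $Z_1,\dots,Z_\nu$ be their arc sets. Each $R_i$ has a vertex $v_i$ that lies in no other $R_j$.

Add a new vertex $\sigma$ and the arcs $(v_i,\sigma)$ for $i\in[\nu]$. The arcs leaving $R_i$ belong to $Z_i\cup\{(v_i,\sigma)\}$, so $R_i$ is an $(r+2)$-side. It is contained in a member of the family from Proposition 1, and $(v_i,\sigma)$ leaves that member. Hence $\nu\le(r+2)4^{r+2}$.

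Let $T$ consist of the roots and the tails of all arcs in the sets $Z_i$, taken over both roots. Every cycle meets some $R_i$ and must therefore contain an arc of $Z_i$. ∎

### A certificate made of disjoint paths

Split each $t\in T$ into a source $t^+$, which keeps its out-arcs, and a sink $t^-$, which keeps its in-arcs. The resulting digraph $H$ is acyclic and has the same arcs as $D$. Let $T^-=\{t^-\mid t\in T\}$.

A *test* is a triple $(A,B,C)$ of arc sets with $|A|=|B|$ and $|A|+|C|\le r+1$. A *witness* for it is a family of $|A|$ arc-disjoint paths in $H-C$ whose first arcs form $A$ and whose last arcs form $B$. A subgraph of $D$ *passes* the test if it contains all arcs of some witness.

**Lemma 2.** *There is a list of $2^{O(r^2)}$ tests, all passed by $D$, such that every spanning subgraph of $D$ that passes them is good.*

*Proof.* For an arc set $C$, call a vertex *$C$-alive* if it reaches a cycle in $D-C$. Let $E_C$ be the set of arcs outside $C$ whose head is $C$-alive. Two facts are immediate from the definitions and the choice of $T$.

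(a) A path of $H-C$ whose last arc is in $E_C$ lies entirely in $E_C$.

(b) If $v$ is $C$-alive, then $E_C$ contains a path of $H$ from $v$ (from $v^+$ if $v\in T$) to $T^-$.

We generate the tests by a branching procedure. It runs in *phases*, each with an arc set $C$ of size at most $r$; the first has $C=\emptyset$. A phase branches over all $C$-alive $t\in T$ and sets $R=\{t^+\}$ and $F=\emptyset$. It then repeats the following *round*.

Let $b=r-|C|-|F|$. Let $\lambda$ be the maximum number of arc-disjoint paths from $R$ to $T^-$ in $E_C\setminus F$. To *record* a family of paths means to list the test formed by its first arcs, its last arcs, and $C\cup F$.

1. If $\lambda=0$, start a new phase with $C\cup F$ in place of $C$.
2. If $\lambda>b$, record $b+1$ of these paths and stop.
3. Otherwise, choose an inclusion-maximal set $R'\supseteq R$, disjoint from $T^-$, that is left by exactly $\lambda$ arcs of $E_C\setminus F$. Let $B$ be the set of these arcs. Truncate each of the $\lambda$ paths after its unique arc in $B$, and record the truncated paths. Branch over all $J\subseteq B$ that contain every arc of $B$ entering $T^-$. In branch $J$, add $J$ to $F$, and replace $R$ by $R'$ together with the heads of the arcs in $B\setminus J$.

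**Claim 2.1.** *The procedure terminates and records $2^{O(r^2)}$ tests.*

We always have $|C|+|F|\le r$. By (b), Case 1 occurs only when $F\neq\emptyset$. So a branch has at most $r+1$ phases.

Consider Case 3. If $J=B$, the phase ends in the next round. Otherwise the new $R$ strictly contains $R'$. By the maximality of $R'$, the new $\lambda$ is at least $\lambda+1-|J|$, so $|F|+\lambda$ increases. Since $1\le|F|+\lambda\le r$ in Case 3, this case occurs at most $r$ times per phase.

Along one branch, the sets $B$ thus have fewer than $(r+1)^3$ elements in total, and at most $r$ of these are put into a set $J$. The branch is determined by their positions and by the chosen vertices $t$. Hence there are at most $|T|^{r+1}(r+1)^{3r}$ branches, each with at most $(r+1)^2$ tests. ◇

**Claim 2.2.** *Every spanning subgraph $D'$ of $D$ that passes all recorded tests is good.*

Suppose that a root $\rho$ reaches no cycle in $D'-Z$, where $|Z|\le r$. Within a phase, call an arc *usable* if it lies in $E_C$ and in $D'-Z$. We follow one branch, maintaining three invariants:

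- (I1) At most $b$ arcs of $Z$ lie in $E_C\setminus F$ and have their head outside $R$.
- (I2) In $H$, the tail of every arc of $E_C\setminus F$ that leaves $R$ is reachable from $t^+$ by usable arcs.
- (I3) No path of usable arcs leads from $t^+$ to $T^-$.

*Start of a phase.* We will have $|Z\cap E_C|\le r-|C|$, which is clear for the first phase. The root $\rho$ is $C$-alive because $D$ is good. The part of $D$ that $\rho$ reaches by usable arcs is acyclic. Let $t$ be the last vertex of $T$ in a topological order of this part. Then $t$ is $C$-alive, and all three invariants hold.

*Case 1.* Every arc of $E_{C\cup F}$ lies in $E_C\setminus F$. Its head is outside $R$: either it lies in $T^-$, or it has a path to $T^-$ in $E_{C\cup F}$ by (b), while $\lambda=0$. So (I1) gives the inequality required for the next phase.

*Cases 2 and 3.* Take a witness in $D'$ for the recorded test. By (a), its paths lie in $E_C\setminus F$. Trim each path so that it starts at its last vertex in $R$. All remaining arcs have their heads outside $R$. By (I2) and (I3), every trimmed path that ends in $T^-$ contains an arc of $Z$. In Case 2, this contradicts (I1).

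In Case 3, let $J$ consist of the last arcs of those trimmed paths that meet $Z$. We have just seen that this is a permitted branch.

Each path contains only one arc of $B$, so it stays in $R'$ until its last arc. Every arc of $Z$ on a trimmed path therefore has its head in $R'$ or belongs to $J$. So the count in (I1) drops by at least $|J|$, and (I1) is preserved.

An arc of $E_C\setminus(F\cup J)$ that leaves the new $R$ cannot start in $R'$. It therefore starts at the head of an arc of $B\setminus J$, which is the end of a trimmed path avoiding $Z$. So (I2) is preserved. Invariant (I3) is unaffected.

By Claim 2.1 the branch ends, and it can end only in Case 2. This is a contradiction. ◇

The two claims prove the lemma. ∎

### Few junctions

An arc is *essential* for a test if every witness uses it. Consider two tests, a witness for each, and paths $P$ and $P'$ from the respective witnesses. An arc $g$ is a *junction* of $(P,P')$ if

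- the tail of $g$ has out-degree one;
- on $P$, the arc $g$ directly follows an arc $e$ that is essential for the first test;
- on $P'$, it directly follows an arc $e'\ne e$ that is essential for the second test.

**Lemma 3.** *The pair $(P,P')$ has at most $2r+2$ junctions.*

*Proof.* Call two arc sets $I,I'$ of equal size *linked* if they are the first and the last arcs of $|I|$ arc-disjoint paths in $H$. For a test $(A,B,C)$, add the arcs of $C$ to both $A$ and $B$, and add them to the witness as one-arc paths. The two tests become linked pairs $(A,B)$ and $(A',B')$ of sizes $\ell,\ell'\le r+1$. An essential arc is used by every family that links the corresponding pair.

Assign an indeterminate to each pair of consecutive arcs of $H$, and weight a path by the product over its consecutive pairs. Let $M(a,b)$ be the total weight of the paths with first arc $a$ and last arc $b$.

Apply the Lindström–Gessel–Viennot lemma [17, 12] to the line digraph of $H$, which is acyclic. It says that $\det M[I,I']$ is a signed sum of the weights of the families linking $I$ to $I'$. Different families give different monomials, so this determinant is nonzero exactly when $(I,I')$ is linked. Define
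$$K(a,b)=M(a,b)-M[a,B]\,M[A,B]^{-1}M[A,b],$$
and define $K'$ likewise from $(A',B')$. Then $K-K'$ has rank at most $\ell+\ell'$. By the Schur complement formula, $K(a,b)\neq0$ if and only if $a\notin A$, $b\notin B$, and $(A+a,B+b)$ is linked. The same holds for $K'$.

Let $g_1,\dots,g_\nu$ be the junctions in their order on $P$, with predecessors $e_i$ on $P$ and $e_i'$ on $P'$. As $H$ is acyclic, they have the same order on $P'$. We establish four facts.

*(i) $K(g_j,e_j)\ne0$.* Cutting $P$ between $e_j$ and $g_j$ links $A+g_j$ to $B+e_j$.

*(ii) $K(g_i,e_j)=0$ for $i<j$.* Since $e_j$ is essential, Menger's theorem gives a set $S\ni e_j$ of $\ell$ arcs that meets every path from $A$ to $B$. Each witness path contains exactly one arc of $S$. So the part of $P$ before $g_i$ avoids $S$, and every path from $g_i$ to $B$ meets $S$ as well. If $(A+g_i,B+e_j)$ were linked, the $\ell$ paths ending in $B$ would avoid $e_j$. They would all meet $S-e_j$, which is impossible.

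*(iii) $K'(g_i,e_j)=0$ for $i<j$.* In the same way, take a set $S'\ni e'_j$ of $\ell'$ arcs that meets every path from $A'$ to $B'$. The parts of $P'$ before $g_i$ and from $g_j$ onwards avoid $S'$. Prepending the first part or appending the second, as needed, shows that every path from $A'+g_i$ to $B'+e_j$ meets $S'$. So there are no $\ell'+1$ arc-disjoint such paths.

*(iv) $K'(g_j,e_j)=0$.* Suppose that $(A'+g_j,B'+e_j)$ is linked. By acyclicity, the path ending with $e_j$ differs from the path starting with $g_j$. Joining them links $A'$ to $B'$, with $g_j$ directly following $e_j$. This family uses the essential arc $e'_j$. We have $e'_j\notin B'$, and $g_j$ is the only arc that can follow $e_j'$. So $g_j$ is used twice, a contradiction.

Thus the $\nu\times\nu$ matrix with entries $(K-K')(g_i,e_j)$ is triangular with a nonzero diagonal. Hence $\nu\le\ell+\ell'\le2r+2$. ∎

### Proof of Theorem 1

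Fix one witness for each test of Lemma 2. Together they consist of $p=2^{O(r^2)}$ paths. Every arc $e$ of $D$ is essential for some test, since otherwise $D-e$ would be good. Let $P(e)$ be the path that contains $e$ in the fixed witness of such a test. The $p$ paths cover $D$, so all in-degrees and out-degrees are at most $p$.

Let $v$ be a vertex with two in-arcs $e\neq e'$. Suppose that $v$ is neither in $T$ nor the last vertex of a fixed path. Then its unique out-arc is a junction of $(P(e),P(e'))$. By Lemma 3, the number $\mu$ of vertices with in-degree at least two satisfies
$$\mu\le|T|+p+(2r+2)p^2 .$$
All out-degrees are positive, and $\sum_v(d^+(v)-1)=\sum_v(d^-(v)-1)\le p\mu$. So at most $p\mu$ vertices have out-degree at least two.

If $D$ contains $v_{\rm in}$ or $v_{\rm out}$, then it contains the arc between them. Contract these arcs and remove the roots to obtain a subgraph of $G$. Let $X_Q$ and $Y_Q$ be its vertices that received an arc from $\rho_1$ and $\rho_2$, respectively. Suppress all other vertices whose in-degree and out-degree are both one.

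Every vertex is reachable from $X_Q\cup Y_Q$, so the subgraph is a subdivision of the resulting digraph $Q$. This digraph has at most $\mu+p\mu+2p$ vertices, each with at most $p$ out-arcs. Deleting a vertex $v$ of $Q$ corresponds to deleting the arc $(v_{\rm in},v_{\rm out})$ of $D$. Since $D$ is good, $X_Q$ and $Y_Q$ are $r$-safe in $Q$. ∎

**Corollary 1.** *Let $r\ge 1$.*

1. *There is a finite set of digraphs (with loops and parallel arcs allowed), each with $2^{O(r^2)}$ arcs, such that a digraph has a feedback vertex set of size at most $r$ if and only if it contains no subdivision of any of them.*
2. *There is a number $h(r)=2^{O(r^3)}$ such that, if every family of at most $h(r)$ cycles of a digraph can be hit by $r$ vertices, then all its cycles can.*

*Proof.* If $G$ has no feedback vertex set of size at most $r$, apply Theorem 1 with $X=Y=V(G)$. For each $Z\subseteq V(Q)$ with $|Z|\le r$, choose a cycle of $Q-Z$. This gives at most $(|V(Q)|+1)^r$ cycles.

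No $r$ vertices hit all of these cycles in any subdivision of $Q$, because a subdividing vertex can be exchanged for the head of its arc. Both statements follow. ∎

## 4 Friend-Oriented Preferences

We now return to control. We first describe the robust sets, then count fallback plans, and finally study the complexity.

A *realization* of an $r$-shape $(Q,X_Q,Y_Q)$ maps the vertices of $Q$ to agents, with $X_Q$ mapped to $x$ and $Y_Q$ to $y$. It maps each arc to a walk of positive length in $\mathcal F$ between the images of its ends. An agent *occurs* once for each vertex mapped to him and once for each interior position of a walk that he occupies. The realization is *proper* if no additional agent occurs twice.

**Theorem 2.** *Under IR and IS, a set $W'\subseteq W$ is $r$-robust if and only if some $r$-shape with at most $m(r)$ arcs has a proper realization in $\mathcal F[U\cup W']$.*

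*Proof.* Let $W'$ be $r$-robust. In $\mathcal F[U\cup W']$, replace every original agent by $r+1$ copies that inherit his arcs. Deleting $r$ vertices leaves a copy of each original agent. By Observation 1, the copies of $x$ form an $r$-safe set, and so do those of $y$. Apply Theorem 1 and map the copies back to their agents. This gives a proper realization.

Conversely, take a proper realization and a set $Z\subseteq W'$ with $|Z|\le r$. For each member of $Z$ that occurs, select the vertex of $Q$ mapped to him, or the head of the arc in whose walk he occurs. Let $Z_Q$ be the set of selected vertices. The image of $Q-Z_Q$ avoids $Z$. Infinite walks from $X_Q$ and $Y_Q$ in $Q-Z_Q$ map to infinite walks from $x$ and $y$. So $W'\setminus Z$ is a solution. ∎

**Remark 1.** Under CS, the number of branching vertices is unbounded already for $r=0$. If the friendship graph is a bidirected path from $x$ to $y$ through additional agents, then every arc is needed.

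A *fallback list* for an $r$-robust set $W'$ is a family of solutions contained in $W'$ such that every set of at most $r$ no-shows is disjoint from one of them. Trivially, one solution for each set of no-shows suffices, but that can mean $n^{\Theta(r)}$ solutions.

**Theorem 3.** *Let $r\ge1$. Under IR and IS, every $r$-robust set has a fallback list of size $2^{O(r^3)}$, and some $r$-robust set has none of size less than $2^r$. Under CS and for $x\neq y$, every $r$-robust set has a fallback list of size at most $(r+1)^2$.*

*Proof.* Take the realization from Theorem 2. For each $Z_Q\subseteq V(Q)$ with $|Z_Q|\le r$, list the set of additional agents in the image of $Q-Z_Q$. By the proof of Theorem 2, this is a fallback list. Its size is at most $(|V(Q)|+1)^r=2^{O(r^3)}$.

For the lower bound, let $U=\{x,y,z\}$ and $W=\{a_i,b_i\mid i\in[r]\}$, with the following friendships:

- $y$ regards $x$ as a friend, and $x$ regards all of $W$ as friends;
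- $a_i$ and $b_i$ are mutual friends;
- both regard $a_{i+1}$ and $b_{i+1}$ as friends if $i<r$, and $z$ if $i=r$;
- $z$ regards $a_1$ and $b_1$ as friends.

Let $Z\subseteq W$ with $|Z|\le r$. If $Z$ avoids a pair $\{a_i,b_i\}$, then $x$ and $y$ reach this 2-cycle. Otherwise $Z$ contains exactly one agent of each pair, and $W\setminus Z$ forms a cycle with $z$. So $W$ is $r$-robust. In the second case this cycle is the only one left, so $W\setminus Z$ is the only solution disjoint from $Z$. There are $2^r$ such sets $Z$.

Under CS, Menger's theorem gives $r+1$ paths from $x$ to $y$, no two of which share an additional agent. It also gives $r+1$ such paths from $y$ to $x$. For each choice of one path in each direction, list their additional agents. ∎

Two additional agents are *twins* if they have the same in-neighbors and the same out-neighbors in $\mathcal F$. This models interchangeable candidates for one position. An additional agent is *scarce* if he has fewer than $r$ twins besides himself. Let $s$ be the minimum of $k$ and the number of scarce agents.

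**Theorem 4.** *Under IR and IS, Robust Control is solvable in time $2^{O(s)}\cdot n^{2^{O(r^2)}}$. For fixed $r$, it is thus fixed-parameter tractable with respect to $k$, and polynomial-time solvable if no agent is scarce.*

*Proof.* The *cost* of a realization is the number of occurrences of additional agents. Call a realization *admissible* if no scarce agent occurs twice. We claim that the instance is a yes-instance if and only if some $r$-shape with at most $m(r)$ arcs has an admissible realization of cost at most $k$.

One direction is Theorem 2. For the other, let $W'$ contain all scarce agents that occur. From each twin class of non-scarce agents with $c$ occurrences in total, add $\min\{c,r+1\}$ members. Then $|W'|\le k$.

Given $Z\subseteq W'$ with $|Z|\le r$, we reassign the occurrences within each such class. If $c\le r+1$, assign them bijectively to the chosen members. Otherwise assign all of them to one chosen member outside $Z$. The result is a realization in $\mathcal F[U\cup W']$ in which each member of $Z$ occurs at most once. As in the proof of Theorem 2, $W'\setminus Z$ is a solution. This proves the claim.

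To find such a realization, enumerate all $r$-shapes with at most $m(r)$ arcs and all images of their vertices. There are $n^{2^{O(r^2)}}$ choices.

At most $s$ scarce agents occur, so we use color-coding [1]. By [18], we can compute in time $2^{O(s)}n^{O(1)}$ a family of $s$-colorings of the scarce agents such that any set of at most $s$ of them receives distinct colors under some member. For each coloring, we require the scarce occurrences, including the images of vertices, to have distinct colors.

Route the arcs of $Q$ one after another. A state consists of the current arc, the current agent, and the set of colors used. The cheapest routing is a shortest path through these $2^s m(r)n$ states. ∎

Even with twins, the exponent has to grow with $r$.

**Theorem 5.** *Under each of IR, IS, and CS, Robust Control is NP-hard and W[1]-hard with respect to $r$. Unless the Exponential Time Hypothesis (ETH) fails, it has no $f(r)\,n^{o(r)}$-time algorithm for any computable $f$. This holds even if no agent is scarce and $\mathcal F$ has two feedback arcs.*

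*Proof.* We reduce from Clique, which has these properties with respect to the clique size $h$ [6, 9]. Let $\Gamma$ be a graph on $[N]$, and let $2\le h\le N$. Set
$$r=h-1,\qquad \Delta=hN+1,\qquad k=h\bigl(2\Delta(N+1)+N\bigr)-\tbinom h2 .$$

The original agents are $x$, $y$, and $z$. The additional agents come in *types* of $h$ twins each, and a *chain* is a sequence of types. We create:

- for each $u\in[N]$, a chain $I_u$ of length $\Delta(N+1-u)+N-\deg(u)$;
- for each $u\in[N]$, a chain $J_u$ of length $\Delta u$ and a chain $O_u$ of length $\Delta(N+1)$;
- for each edge $uv$ with $u<v$, a type $c_{uv}$.

*Row* $u$ is the sequence consisting of $x$, the chain $I_u$, the types $c_{uv}$ by decreasing $v$, the chain $O_u$, and $z$. *Column* $v$ is the sequence consisting of $y$, the chain $J_v$, the types $c_{uv}$ by increasing $u$, the chain $O_v$, and $z$. In each row and column, every agent regards all agents of the next entry as friends. Finally, $z$ regards $x$ and $y$ as friends.

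Each step between two types $c_{uv}$ decreases $v-u$, so every cycle uses one of the two arcs leaving $z$. By Observation 1, under all three concepts a set is a solution exactly when both $x$ and $y$ reach $z$. By Menger's theorem, $W'$ is $r$-robust exactly when it supports $h$ internally disjoint paths from $x$ to $z$ and $h$ internally disjoint paths from $y$ to $z$.

**Claim 5.1.** *If $\Gamma$ has a clique of size $h$, then there is an $r$-robust set of size $k$.*

Take one agent of every type in the rows and columns of the clique vertices. This gives the required paths. The three chains of a vertex $u$ contribute $2\Delta(N+1)+N-\deg(u)$ agents. The edge types contribute $\sum_u\deg(u)-\binom h2$ agents, where the sum is over the clique. The total is $k$. ◇

**Claim 5.2.** *If there is an $r$-robust set $W'$ with $|W'|\le k$, then $\Gamma$ has a clique of size $h$.*

Fix the two families of $h$ paths. For each type, $W'$ contains at least as many agents as either family has paths through that type. Let $f_w$ and $g_w$ count the paths from $x$ and from $y$, respectively, through $O_w$. The chain $O_w$ contributes at least
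$$\Delta(N+1)\max\{f_w,g_w\}\;\ge\;\Delta w f_w+\Delta(N+1-w)g_w+\Delta|f_w-g_w| .$$

From $c_{uv}$, a path can continue only to chains $O_w$ with $u\le w\le v$. So a path from $x$ through $I_u$ uses some $O_w$ with $w\ge u$, with equality only if it follows row $u$. Charge it $|I_u|+\Delta w\ge\Delta(N+1)+\Delta(w-u)$.

Likewise, a path from $y$ through $J_v$ uses some $O_w$ with $w\le v$, with equality only if it follows column $v$. Charge it $|J_v|+\Delta(N+1-w)=\Delta(N+1)+\Delta(v-w)$.

The charges, together with $\Delta\sum_w|f_w-g_w|$, sum to at most $|W'|$. Since $k<2h\Delta(N+1)+\Delta$, every path follows its row or column, and $f_w=g_w$ for all $w$. The type $c_{uv}$ then contributes at least $\max\{f_u,f_v\}=f_u+f_v-\min\{f_u,f_v\}$ agents. Summing over all types gives
$$k\ge|W'|\ge h\bigl(2\Delta(N+1)+N\bigr)-\sum_{uv\in E(\Gamma)}\min\{f_u,f_v\}.$$

As in Charikar's analysis of densest subgraphs [4], consider the level sets $L_j=\{u\mid f_u\ge j\}$ for $j\ge1$. Their sizes sum to $h$. By the last inequality, the numbers of edges they induce sum to at least $\binom h2$. This is possible only if $|L_1|=h$ and $L_1$ is a clique. ◇

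The construction takes polynomial time and $r=h-1$, so the theorem follows. ∎

## 5 Conclusion

Under friend-oriented preferences with IR or IS, the three shapes that describe control by adding agents extend to a finite list for every number of no-shows. Core stability has no such list, yet in the worst case it needs exponentially fewer fallback plans.

Three questions remain. First, we do not know whether Robust Control under IR and IS is polynomial-time solvable for fixed $r\ge1$ when both the budget and the number of scarce agents are large. Theorem 2 still applies, but the walks of a realization must then avoid each other. Second, it is open whether shapes of size polynomial in $r$ suffice, which would narrow the gap between Theorems 4 and 5. Finally, we do not know whether $2^{O(r)}$ fallback plans are always enough.
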